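# COUNTING THE STATIONARY SOLUTIONS OF DEEP NEURAL NETWORK TRAINING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-sample structure of the stationary solutions of the least-squares training problem for a network of arbitrary depth with piecewise affine activation functions, Gaussian inputs, and Gaussian noise. For smooth models, exactly one empirical critical point eventually lies near each nondegenerate population critical point. We show that for piecewise affine networks this point is replaced by a random cluster whose diameter is of order $1/S$, where $S$ is the sample size. The rescaled cluster has a limit law, and the mean numbers of its stationary points of all types are generated by a single determinant. For data produced by a teacher network, the limiting numbers of directional and Clarke stationary points have means $\det(I+H^{-1}M)$ and $\det(I+2H^{-1}M)$, where $H$ is the population Hessian and $M$ is an explicit integral over the kinks of the teacher. For small noise and many inputs we also prove that, with high probability, there are exponentially many strict local minimizers, and that only an exponentially small fraction of the Clarke stationary points are directionally stationary. Neither effect disappears as $S\to\infty$.

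**Key words.** deep neural network, directional stationarity, Clarke stationarity, empirical risk landscape, Poisson hyperplane process, Kac–Rice formula

**AMS subject classifications.** 90C26, 49J52, 60G55, 62F12

## 1. Introduction.

A feed-forward network with continuous piecewise affine activation functions $\sigma_\ell$, applied componentwise, computes the scalar

$$\psi(\theta;x)\triangleq u^L,\qquad u^0=x\in\mathbb R^d,\qquad u^\ell=\sigma_\ell(W^\ell u^{\ell-1}+w^\ell),\quad \ell=1,\dots,L. \tag{1.1}$$

The vector $\theta\in\mathbb R^n$ collects the weights and biases that are trained; any others are frozen. Given samples $(x_s,y_s)$, the training problem is

$$\underset{\theta}{\text{minimize}}\quad f_S(\theta)\triangleq\frac1{2S}\sum_{s=1}^S\big(\psi(\theta;x_s)-y_s\big)^2. \tag{1.2}$$

A point $\theta$ is *Clarke stationary* if $0$ belongs to the Clarke subdifferential $\partial f_S(\theta)$. It is *d(irectional)-stationary* if $f_S'(\theta;v)\ge0$ for all $v$. The first and weaker property is what the convergence theory of the stochastic subgradient method provides [6]. Cui, He, and Pang [5] designed a majorization-minimization (MM) method that attains the second, at the price of enumerating the nearly active pieces of the activation functions. See [9] for a recent continuation of this approach.

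Whether that price buys anything on typical data has been unclear. The known separations of the two notions rest on specially constructed functions. These include hardness results for testing stationarity [17] and examples in which stochastic subgradient iterates converge to a nonminimizing point [12]. On random data generated by a teacher network, the experiments in [5] show the MM method improving on Adam for the smallest samples and hardly at all for larger ones. This raises three questions. How many stationary solutions of each kind are there? How far apart are they? Does the distinction survive as $S$ grows?

For smooth losses, Mei, Bai, and Montanari [14] proved that empirical critical points are eventually in bijection with the nondegenerate population critical points. Kac–Rice counts of critical points, as in [7, 13], also rely on smoothness. For nonsmooth losses, Qi, Cui, Liu, and Pang [15] established consistency and convergence rates for d-stationary solutions, without counting them. Exponentially many local minimizers are known for adversarial data [1], spurious minimizers for population risks [16], and nondifferentiability of suboptimal minimizers for the hinge loss [11]. Nonrigorous calculations in statistical physics associate gaps in the distribution of margins with a breakup of the landscape [3]. We know of no previous limit law or exact count for the stationary solutions of (1.2).

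This paper makes three contributions. First, near every regular critical point of the population risk, the Clarke stationary points form a finite cluster that converges in distribution after magnification by $S$ (Theorem 4.1). Their objective values differ by $O_P(S^{-2})$, and each violates d-stationarity by only $O_P(S^{-1})$. Second, we compute the mean composition of the limiting cluster. At a teacher network, the numbers $N^{\rm d}$ of d-stationary points and $N^{\rm C}$ of Clarke stationary points satisfy

$$\mathbb E_\infty N^{\rm d}=\det(I+H^{-1}M),\qquad \mathbb E_\infty N^{\rm C}=\det(I+2H^{-1}M), \tag{1.3}$$

and every d-stationary point is a strict local minimizer. Thus the bijection of [14] fails however large the sample is. Third, we show that the exponential growth of (1.3) with the dimension is not an artifact of rare events (Theorem 5.1). Throughout, the architecture is fixed while $S\to\infty$. We make no claim about networks with more parameters than samples.

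The argument runs as follows. On the scale $1/S$, the objective looks like a quadratic function plus a Poisson field of convex and concave kinks (section 2). The stationary points of this model can be counted exactly (section 3). The main obstacle is that the location of the cluster depends on the kinks inside it. We handle this by conditioning on the gradient at a deterministic point and then averaging over that point (section 4). Section 5 treats many inputs, and section 6 gives an example.

## 2. The kinks of the training objective.

The samples are independent copies of $(x,y)$, where

$$y=r(x)+\varepsilon_0\,\xi .$$

Here $x$ has a nondegenerate Gaussian density $p$, the noise $\xi\sim\mathcal N(0,1)$ is independent of $x$, $\varepsilon_0>0$, and $r$ is continuous with at most linear growth. The *teacher case* is $r=\psi(\theta^*;\bullet)$. Let $f\triangleq\mathbb Ef_S$ and $\omega\triangleq1+|x|+|\xi|$. Unsubscripted constants $C,c>0$ may change from line to line.

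A *switch* $\kappa$ is a neuron together with a breakpoint of its activation function. Its switching function $z_\kappa(\theta;x)$ is the input of the neuron minus the breakpoint. A *pattern* $\alpha$ selects one affine piece for each neuron. Using these pieces in (1.1) gives functions $\psi^\alpha$ and $z^\alpha_\kappa$ that are polynomial in $\theta$ and affine in $x$. With $\alpha$ the pattern in force at $(\theta,x)$, ties being broken to the right, put

$$J(\theta)\triangleq\nabla_\theta\psi^\alpha(\theta;x),\qquad g(\theta)\triangleq(\psi(\theta;x)-y)\,J(\theta).$$

We fix $\theta^*$ and assume the following.

**(A1)** For every pattern $\alpha$, no function $z_\kappa^\alpha(\theta^*;\bullet)$ is identically zero, and no two of them vanish on a common hyperplane.

This holds for almost all biases, because the bias of a neuron shifts its own switching functions and leaves those of the other neurons in the same or earlier layers unchanged.

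Let $\Sigma_\kappa$ be the set of inputs at which $z_\kappa(\theta^*;\bullet)$ is the only vanishing switching function. Wherever $\kappa$ is the only switch that changes sign, we have

$$\psi=\psi^\alpha+\beta\,(z_\kappa^\alpha)_+ . \tag{2.1}$$

Here $\alpha$ is the pattern on the negative side. The factor $\beta$, a polynomial in $\theta$, is the jump in slope at the breakpoint times the derivative of $\psi$ with respect to the output of the neuron.

Define a finite measure $\nu$ on triples $(\kappa,x,\xi)$ as follows. The input $x\in\Sigma_\kappa$ carries surface measure weighted by $p(x)/|\nabla_xz_\kappa|$, and $\xi$ is standard normal. To each triple attach the quantities

$$\lambda\triangleq(\psi-y)\,\beta,\qquad a\triangleq\nabla_\theta z_\kappa,$$

evaluated at $\theta^*$. They have moments of all orders under $\nu$. Again at $\theta^*$, let

$$M_\pm\triangleq\int(\pm\lambda)_+\,aa^T\,d\nu,\qquad H_0\triangleq\mathbb E\big[JJ^T+(\psi-y)\nabla^2_\theta\psi\big],\qquad H\triangleq H_0+M_+-M_- .$$

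We call $\theta^*$ *regular* if (A1) and the next two conditions hold.

**(A2)** The matrix $V\triangleq\mathbb E\,J(\theta^*)J(\theta^*)^T$ is positive definite.

**(A3)** $\nabla f(\theta^*)=0$ and $H$ is nonsingular.

Condition (A2) says that no trained parameter is redundant to first order. It can be arranged by freezing parameters. For ReLU networks this includes one weight per hidden neuron, to remove the rescaling symmetry. In the teacher case $H=H_0=V$, so (A3) follows from (A2).

Choose $C_0$ so that each $z_\kappa(\bullet;x)$ is $C_0(1+|x|)$-Lipschitz within distance $2$ of $\theta^*$. A switch is *$h$-close* at $\theta$ if $|z_\kappa(\theta;x)|\le C_0h(1+|x|)$. A sample is $h$-close if one of its switches is. Otherwise its pattern is constant on the ball of radius $h$ about $\theta$.

**LEMMA 2.1.** *Under* (A1), *there is a ball $U_0$ about $\theta^*$ with the following properties.*

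(a) *$\mathbb E[\omega^q;\ h\text{-close at }\theta]\le C_qh$ for all $q\ge0$, $\theta\in U_0$, and $0<h\le1$.*

(b) *Let $\theta\to\theta^*$ and $h\downarrow0$. Then $\mathbb E[\omega^q;\text{ two switches are }h\text{-close}]=o(h)$. On the event that exactly one switch $\kappa$ is $h$-close, put $b\triangleq z_\kappa(\theta;x)/h$. The law of $(\kappa,x,\xi,b)$ on this event, divided by $h$, converges weakly to $\nu\otimes db$ restricted to $|b|\le C_0(1+|x|)$.*

(c) *$\nabla f=\mathbb Eg$ on $U_0$, and $\nabla f(\theta')-\nabla f(\theta)=H(\theta'-\theta)+o(|\theta'-\theta|)$ as $\theta,\theta'\to\theta^*$.*

*Proof.* (a) For $\theta$ near $\theta^*$, each $z_\kappa^\alpha(\theta;x)$ is a normal variable whose second moment is bounded away from zero. Hence $\mathbb P(|z_\kappa^\alpha|\le t)\le Ct$, and the same holds for the Gaussian density $\tilde p$ with doubled covariance. On the shell $k\le|x|<k+1$ we have $p\le Ce^{-ck^2}\tilde p$. Summing over shells, switches, and patterns gives (a).

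(b) By (a), samples with $\omega>K$ contribute at most $C_qh/K$, so we may assume that $\omega$ is bounded. Fix $\alpha$ and $\kappa$. If $z_\kappa^\alpha(\theta^*;\bullet)$ is a nonzero constant, this pair eventually contributes nothing.

Otherwise, parametrize $x$ by $b$ and by its projection $x'$ onto the hyperplane $z_\kappa^\alpha(\theta^*;\bullet)=0$. The Jacobian is $h(1+o(1))/|\nabla_xz_\kappa^\alpha|$, and $x\to x'$. By (A1), for almost every $x'$ no other $z^\alpha_{\kappa'}$ vanishes at $(\theta^*,x')$. For such $x'$ and $b\ne0$, the pattern $\alpha$ is eventually in force exactly when $x'\in\Sigma_\kappa$ and $\alpha$ is the pattern on the side indicated by the sign of $b$. No second switch is then close. Bounded convergence proves both assertions.

(c) By (a), almost surely no switch vanishes at a given $\theta\in U_0$, so dominated convergence gives $\nabla f=\mathbb Eg$. Write $\theta'=\theta+hv$ with $|v|=1$; we may assume that $v$ converges. The samples that are not $h$-close contribute $hH_0v+o(h)$ to $\mathbb E[g(\theta')-g(\theta)]$. By (2.1) and (b), with uniform integrability supplied by (a), the others contribute

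$$h\iint\lambda a\,\big(\mathbf 1_{b+a^Tv>0}-\mathbf 1_{b>0}\big)\,db\,d\nu+o(h)=h(M_+-M_-)v+o(h).\qquad\square$$

We next record some calculus for functions of the form

$$F=Q+\sum_i\lambda_i\,(z_i)_+, \tag{2.2}$$

where the sum is finite and $Q,\lambda_i,z_i$ are $C^2$. Suppose that at every point $v$ the gradients $\nabla z_i(v)$, $i\in\mathcal A\triangleq\{i\mid z_i(v)=0\}$, are linearly independent; this is the kink qualification of [8]. Then all sign choices of these $z_i$ occur near $v$. Hence $\partial F(v)=\{\nabla L_\mu(v)\mid\mu\in[0,1]^{\mathcal A}\}$, where

$$L_\mu\triangleq Q+\sum_{z_i(v)>0}\lambda_iz_i+\sum_{i\in\mathcal A}\mu_i\lambda_iz_i .$$

From now on "stationary" means Clarke stationary. A stationary point $v$ with $\nabla L_\mu(v)=0$ is *nondegenerate* if $\lambda_i(v)\ne0$ and $0<\mu_i<1$ for $i\in\mathcal A$, and if $\nabla^2L_\mu(v)$ is nonsingular on the subspace orthogonal to the active gradients. Its *type* is $(k_+,k_-,\operatorname{ind})$. Here $k_\pm$ counts the active $i$ with $\pm\lambda_i(v)>0$, that is, the convex and concave kinks through $v$. The number $\operatorname{ind}$ counts the negative eigenvalues of the restricted Hessian.

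**LEMMA 2.2.** (a) *A nondegenerate stationary point is d-stationary if and only if $k_-=0$. It is a local minimizer, necessarily strict, if and only if $k_-=\operatorname{ind}=0$.*

(b) *Suppose that the stationary points of $F$ in a closed ball are interior and nondegenerate. Let $F_S$ have the form* (2.2), *with ingredients converging to those of $F$ in $C^2$. Then, for large $S$, the stationary points of $F_S$ in the ball are nondegenerate and correspond bijectively to those of $F$. Corresponding points have the same type, and their positions and multipliers converge.*

*Proof.* (a) Near $v$ we have $F=L_\mu+\sum_{i\in\mathcal A}\lambda_i[(z_i)_+-\mu_iz_i]$, and each bracket is at least $c|z_i|$. Since the active $z_i$ can be varied independently, the first claim follows. If $k_-=0$, then for every $\rho$ we have $F\ge L_\mu+\rho\sum_{\mathcal A}z_i^2$ near $v$. The right side has a positive definite Hessian when $\operatorname{ind}=0$ and $\rho$ is large. If $\operatorname{ind}>0$, then $F$ decreases along a curve in the manifold $z_{\mathcal A}=0$.

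(b) Stationary points of $F_S$ can accumulate only at stationary points of $F$. Extend their multipliers by $0$ or $1$ at inactive indices, according to the sign of $z_i$. These multipliers converge to the unique multiplier of the limit. Since $0<\mu_i<1$ on $\mathcal A$, the active sets eventually agree. The system $\nabla L_\mu=0$, $z_{\mathcal A}=0$ has a nonsingular Jacobian in $(v,\mu)$, so each small $C^1$ perturbation of it has exactly one solution nearby. $\square$

Suppose that a function has a finite nonempty set of stationary points, all nondegenerate, and let $\bar v(F)$ be their barycenter. Its *cluster* $\mathcal C(F)$ lists, for each stationary point $v$:

- the position $v-\bar v(F)$ and the type;
- the excess of $F(v)$ over the least stationary value;
- the steepest slope $\min_{|v'|\le1}F'(v;v')$.

Clusters converge if their cardinalities are eventually equal and, after reordering, the entries converge. Lemma 2.2(b) yields convergence in this sense.

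## 3. The limiting problem.

Let $\mathcal P=\{(\lambda_i,a_i,b_i)\}$ be a Poisson process with intensity $\nu\otimes db$, $b\in\mathbb R$. For $\zeta\in\mathbb R^n$, define

$$\begin{aligned}F(v)&\triangleq\zeta^Tv+\tfrac12v^TH_0v+B(v),\\ B(v)&\triangleq\sum_i\lambda_i\big[(a_i^Tv+b_i)_+-(b_i)_+-\mathbf 1_{b_i>0}\,a_i^Tv\big].\end{aligned}\tag{3.1}$$

Only finitely many of the hyperplanes $a_i^Tv+b_i=0$ meet a given ball, so the sum is locally finite. We equip these functions with the $\sigma$-finite measure

$$\mathbb Q\triangleq|\det H|^{-1}\,d\zeta\otimes\mathbb P(d\mathcal P).$$

For each $u\in\mathbb R^n$, the shift $F\mapsto F^u\triangleq F(u+\bullet)-F(u)$ preserves $\mathbb Q$. Indeed, it replaces $b_i$ by $b_i+a_i^Tu$ and adds to $\zeta$ a vector that depends only on $\mathcal P$.

Fix a continuous probability density $\chi$ on $\mathbb R^n$ with compact support, and put

$$\mathbb P_\infty\triangleq\chi(\bar v(F))\,\mathbb Q .$$

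We write $\mathbb E_\infty$ for the corresponding integral. Section 4 will show that the total mass is exactly one.

**LEMMA 3.1.** *Let $\theta^*$ be regular. For $\mathbb Q$-almost every $F$, the kink qualification holds everywhere, and the stationary points form a finite nonempty set and are nondegenerate. Moreover, $\mathbb E_\infty1\ge1$.*

*Proof.* The offsets $b_i$ have Lebesgue intensity. Hence, almost surely, hyperplanes with a common point have independent normals. On each face of the arrangement, the equation $\nabla L_\mu(v)=0$ expresses $\zeta$ as an affine function of $(v,\mu)$, and this pair ranges over an $n$-dimensional set. Degeneracy means that this affine map is singular or that some $\mu_i\in\{0,1\}$. Either possibility involves only a null set of $\zeta$.

We claim that, almost surely,

$$\sup_{g\in\partial F(v)}|g-\zeta-Hv|=o(|v|)\qquad\text{as }|v|\to\infty. \tag{3.2}$$

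For $k\in\mathbb Z^n$, the Poisson sum $\nabla B(k)$ has mean $(M_+-M_-)k$, and each of its cumulants is $O(|k|)$. Its centered $q$th moment is therefore $O(|k|^{q/2})$. The oscillation of $\nabla B$ on the unit cube about $k$ is at most the sum of $|\lambda_i||a_i|$ over the hyperplanes meeting that cube. This sum has bounded moments of all orders. Thus the probability that the deviation or the oscillation exceeds $|k|^{3/4}$ is $O(|k|^{-q/4})$. For $q>4n$ this is summable, and the Borel–Cantelli lemma gives (3.2).

By (3.2) the stationary set is bounded, hence finite. It is nonempty by Kakutani's fixed point theorem, applied to $v\mapsto v-H^{-1}\partial F(v)$ on a large ball.

Now let $m_F$ be any finite measure on $\mathbb R^n$ that is translated by $-u$ when $F$ is replaced by $F^u$. For every probability density $\chi'$ we have the mass transport identity

$$\mathbb E_\infty\, m_F(\mathbb R^n)=\iint\chi'(v)\,m_F(dv)\,d\mathbb Q. \tag{3.3}$$

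To see this, insert $1=\int\chi'(v-u)\,du$ on the left and replace $F$ by $F^{-u}$. The factor $\chi(\bar v(F)+u)$ then integrates to one.

Take for $m_F$ the unit mass at $\bar v(F)$, and let $\chi'$ be uniform on $E_R\triangleq\{v\mid|Hv|\le R\}$. Fix $\eta>0$. By (3.2), given $\mathcal P$ and for large $R$, all stationary points lie in $E_R$ whenever $|\zeta|\le(1-\eta)R$. Fatou's lemma gives $\mathbb E_\infty1\ge(1-\eta)^n$. $\square$

The next result is a formula of Kac–Rice type [2]. For a $k\times n$ matrix $A$ with rows $a_i^T$, let

$$\Delta(A)\triangleq(-1)^k\det\begin{bmatrix}H_0&A^T\\A&0\end{bmatrix}.$$

For $\lambda\in\mathbb R^k$ and $\mu\in[0,1]^k$, let

$$F_{\lambda,A,\mu}(v)\triangleq\tfrac12v^TH_0v+B(v)+\sum_{i=1}^k\lambda_i\big[(a_i^Tv)_+-\mu_ia_i^Tv\big].$$

**PROPOSITION 3.2.** *Let $\theta^*$ be regular. For every measurable $\Upsilon\ge0$, with the sum taken over the stationary points of $F$,*

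$$\mathbb E_\infty\sum_v\Upsilon(F^v)=\sum_{k=0}^n\frac1{k!}\iint\frac{|\Delta(A)|\prod_i|\lambda_i|}{|\det H|}\;\mathbb E\,\Upsilon(F_{\lambda,A,\mu})\,d\mu\,d\nu^{\otimes k}. \tag{3.4}$$

*Consequently, for all real $t_+,t_-$,*

$$\mathbb E_\infty\sum_v(-1)^{\operatorname{ind}}\,t_+^{k_+}\,t_-^{k_-}=\frac{\det(H_0+t_+M_++t_-M_-)}{|\det H|}. \tag{3.5}$$

*Proof.* By (3.3), the left side of (3.4) equals $\int\sum_v\chi(v)\Upsilon(F^v)\,d\mathbb Q$. Sort the stationary points by their sets of active hyperplanes. The multivariate Mecke equation [10, Theorem 4.4] says that an expected sum over ordered $k$-tuples of distinct points of $\mathcal P$ equals the integral, against the $k$-fold intensity, of the expected summand when these $k$ points are added to $\mathcal P$.

Given $\mathcal P$ and the added marks $(\lambda,A)$, the point $v$ is stationary with the added hyperplanes active precisely when

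$$b=-Av,\qquad \zeta=-H_0v-\nabla B(v)-\sum_{i=1}^k(\mu_i-\mathbf 1_{b_i>0})\lambda_ia_i$$

for some $\mu\in[0,1]^k$. The map $(v,\mu)\mapsto(\zeta,b)$ is affine on each of countably many cells, with absolute Jacobian $|\Delta(A)|\prod_i|\lambda_i|$. Change variables cell by cell. The function $F^v$ becomes $F_{\lambda,A,\mu}$ with $\mathcal P$ shifted by $v$, and this shift does not change the law of $\mathcal P$. Since $\int\chi=1$, we obtain (3.4).

When $A$ has full row rank, $\Delta(A)=\det(AA^T)\det(H_0|_{\ker A})$, which has sign $(-1)^{\operatorname{ind}}$. Put $\tilde\lambda\triangleq t_+\lambda_++t_-(-\lambda)_+$. It remains to verify

$$\sum_{k=0}^n\frac1{k!}\int\Delta(A)\prod_i\tilde\lambda_i\,d\nu^{\otimes k}=\det\Big(H_0+\int\tilde\lambda\,aa^Td\nu\Big).$$

If $H_0$ is invertible, then $\Delta(A)=\det H_0\cdot\det(AH_0^{-1}A^T)$. By the Cauchy–Binet formula, the $k$th term is $\det H_0$ times the sum of the principal $k\times k$ minors of $H_0^{-1}\int\tilde\lambda\,aa^Td\nu$. Summing over $k$ gives the identity. The singular case follows by continuity in $H_0$. $\square$

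## 4. Convergence of the stationary solutions.

For an open ball $U$ about $\theta^*$, let $\mathcal C_S$ be the cluster of $v\mapsto S^2f_S(\theta^*+v/S)$ on the set where $\theta^*+v/S\in U$. Nondegeneracy and types refer to the local representation (2.2) obtained from (2.1). We leave $\mathcal C_S$ undefined if any requirement in the definition of a cluster fails.

**THEOREM 4.1.** *Let $\theta^*$ be regular, and let $U$ be any sufficiently small open ball about it. Then $\mathbb P_\infty$ is a probability measure, and the following hold as $S\to\infty$.*

(a) *With probability tending to one, the stationary points of $f_S$ in $U$ form a finite nonempty set and are all nondegenerate.*

(b) *The cluster $\mathcal C_S$ converges in distribution to $\mathcal C(F)$ under $\mathbb P_\infty$, whose composition satisfies* (3.5).

(c) *The stationary points in $U$ lie within $O_P(S^{-1/2})$ of $\theta^*$ and within $O_P(S^{-1})$ of each other. Their objective values differ by $O_P(S^{-2})$, and each satisfies $\min_{|v|\le1}f_S'(\theta;v)\ge-O_P(S^{-1})$.*

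*Proof.* Let $c_H$ be the least singular value of $H$. Take $U$ so small that the doubled ball lies in $U_0$ and that, on the doubled ball, the error term in Lemma 2.1(c) is at most $c_H|\theta'-\theta|/4$.

Put $G(\theta)\triangleq\sum_sg_s(\theta)$. This equals $S\nabla f_S(\theta)$ for almost every $\theta$. By [4, Theorem 2.5.1], every element of $S\,\partial f_S(\theta)$ is therefore a convex combination of limits of $G$ at nearby points.

The proof has four steps. In the first three we fix $t\in\mathbb R^n$, set $\theta_S\triangleq\theta^*+t/\sqrt S$, and fix a vector $\zeta$ for which the conclusions of Lemma 3.1 on $F$ hold almost surely.

*Step 1: Conditioning on $G(\theta_S)=\zeta$.* Let $\mathbf J$ be the matrix with rows $J_s(\theta_S)^T$, and let $\mathbf r$ be the vector with entries $\psi(\theta_S;x_s)-r(x_s)$. By the law of large numbers, $\mathbf J^T\mathbf J/S\to V$ in probability. We work on the event that this matrix is invertible.

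Given the inputs, $G(\theta_S)$ is normal with mean $\mathbf J^T\mathbf r$ and covariance $\varepsilon_0^2\mathbf J^T\mathbf J$. Let $p_S$ be its density. Given also $G(\theta_S)=\zeta$, the labels have the law of

$$\tilde y_s\triangleq y_s+J_s(\theta_S)^T\vartheta,\qquad \vartheta\triangleq(\mathbf J^T\mathbf J)^{-1}\big(G(\theta_S)-\zeta\big)=O_P(S^{-1/2}). \tag{4.1}$$

By Lemma 2.1(c) and the central limit theorem, $\mathbf J^T\mathbf r/\sqrt S$ converges in distribution to $Ht+Y$. Here $Y$ is a centered, possibly degenerate, normal vector whose law does not depend on $t$. With $\phi$ the density of $\mathcal N(0,\varepsilon_0^2V)$, it follows that

$$S^{n/2}p_S(\zeta)\to\phi(Ht+Y)\quad\text{in distribution}. \tag{4.2}$$

Tildes will indicate the labels (4.1). Let $F_S(v)\triangleq S^2[\tilde f_S(\theta_S+v/S)-\tilde f_S(\theta_S)]$, defined for $\theta_S+v/S\in U$.

*Step 2: Stationary points of $F_S$ stay bounded.* Define

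$$O_s(\theta,h)\triangleq\sup_{|\theta'-\theta|\le h}\big\{|g_s(\theta')-g_s(\theta)|+\omega_s|J_s(\theta')-J_s(\theta)|\big\}.$$

We have $O_s\le C\omega_s^2(h+\mathbf 1_{h\text{-close}})$, so $\mathbb EO_s^q\le C_qh$ for $q\ge1$ by Lemma 2.1(a). For independent, identically distributed, centered $X_s$ and $q\ge2$, Rosenthal's inequality reads

$$\mathbb E\Big|\sum_sX_s\Big|^q\le C_q\big[(S\,\mathbb E|X_1|^2)^{q/2}+S\,\mathbb E|X_1|^q\big].$$

Consider a nonzero lattice point $k$ whose unit cube meets the domain of $F_S$. The centered $q$th moment of $G(\theta_S+k/S)-G(\theta_S)$ is $O(|k|^{q/2})$. The moments of $\sum_sO_s(\theta_S+k/S,\sqrt n/S)$ are bounded. Both bounds are uniform in $S$. Summing over $k$ as in the proof of (3.2), we get

$$|G(\theta_S+v/S)-G(\theta_S)-Hv|\le c_H|v|/3\qquad\text{for all }|v|\ge R \tag{4.3}$$

in the domain, outside an event whose probability tends to zero as $R\to\infty$, uniformly in $S$.

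Passing to the labels (4.1) changes the increment of $G$ by at most $C|\vartheta|\sum_sO_s(\theta_S,|v|/S)$. Apply Markov's inequality at the $O(\log S)$ dyadic values of $|v|$. With probability tending to one, the last sum is at most $S^{1/4}|v|$ for all $|v|\ge1$ in the domain. Thus (4.3) holds for $\tilde G$ with $c_H/2$ in place of $c_H/3$. Since $\tilde G(\theta_S)=\zeta$, we conclude that

$$\lim_{R\to\infty}\limsup_{S\to\infty}\ \mathbb P\big(F_S\text{ has a stationary point with }|v|\ge R\big)=0. \tag{4.4}$$

*Step 3: Convergence on the ball $|v|\le R$.* Call a sample *close* if it is $(2R/S)$-close at $\theta_S$. By Lemma 2.1(b), with probability tending to one each close sample has only one close switch. By the same lemma and the Poisson limit theorem, the marks $(\kappa,x_s,\xi_s,Sz_\kappa(\theta_S;x_s))$ of the close samples converge to a Poisson process. Its intensity is $\nu\otimes db$ restricted to $|b|\le2C_0R(1+|x|)$, and this restriction retains every hyperplane that meets the ball.

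By (2.1), the loss of a close sample is

$$\tfrac12(\psi^\alpha-\tilde y)^2+\big[\beta(\psi^\alpha-\tilde y)+\tfrac12\beta^2z^\alpha_\kappa\big]\,(z^\alpha_\kappa)_+ .$$

The other samples have smooth losses on the ball. Hence

$$F_S=Q_S+\sum_i\lambda_{i,S}\,(z_{i,S})_+,$$

where $\lambda_{i,S}$ is the bracket above and $z_{i,S}(v)=Sz_\kappa^\alpha(\theta_S+v/S;x_i)$. These functions converge jointly in distribution, in $C^2$, to $\lambda_i$ and $a_i^Tv+b_i$.

The Hessian of $Q_S$ is the average of the smooth sample Hessians. All but a vanishing fraction of the samples have the same pattern as at $\theta^*$. So this average tends to $H_0$ in probability, uniformly on the ball. Finally, $F_S(0)=0$ and $\nabla F_S(0)=\zeta$. The ingredients of $F_S$ therefore converge to those of (3.1). Skorokhod's representation, Lemma 2.2(b), Lemma 3.1, and (4.4) now give

$$\big(\mathcal C(F_S),\bar v(F_S)\big)\to\big(\mathcal C(F),\bar v(F)\big)\quad\text{in distribution}. \tag{4.5}$$

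The limits in (4.2) and (4.5) hold jointly and are independent. Indeed, the close samples contribute $o_P(1)$ to $\mathbf J^T\mathbf r/\sqrt S$. Given the close samples, the others are independent and are conditioned not to be close. This changes the first two moments of each summand by only $O(1/S)$, so the same central limit holds conditionally.

*Step 4: Averaging over $t$ and $\zeta$.* Let $\Phi$ be a continuous function of clusters with values in $[0,1]$, set to zero when the cluster is undefined. Let $\hat\theta$ be the barycenter of the stationary points in $U$. Insert the identity $1=S^n\int\chi(S(\hat\theta-\theta))\,d\theta$, substitute $\theta=\theta^*+t/\sqrt S$, and condition as in Step 1. This gives

$$\mathbb E\,\Phi(\mathcal C_S)\ge\iint\mathbb E\Big[S^{n/2}p_S(\zeta)\,\Phi(\mathcal C(F_S))\,\chi(\bar v(F_S))\Big]\,d\zeta\,dt .$$

We have $\int\mathbb E\,\phi(Ht+Y)\,dt=|\det H|^{-1}$. Fatou's lemma, (4.2), and (4.5) therefore yield

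$$\liminf_{S\to\infty}\mathbb E\,\Phi(\mathcal C_S)\ge\mathbb E_\infty\Phi(\mathcal C(F)). \tag{4.6}$$

Take $\Phi=1$. Since $\mathbb E_\infty1\ge1$, the measure $\mathbb P_\infty$ has mass one and (a) holds. Applying (4.6) to both $\Phi$ and $1-\Phi$ gives (b). Restricting the integral to a large ball of values of $t$ shows that $\sqrt S(\hat\theta-\theta^*)$ is tight. The rest of (c) follows from (b). $\square$

### 4.1. Specialization to a teacher network.

In the teacher case $\lambda=-\varepsilon_0\xi\beta$ is symmetrically distributed. Hence

$$M_+=M_-=M\triangleq\frac{\varepsilon_0}{\sqrt{2\pi}}\sum_\kappa\int_{\Sigma_\kappa}|\beta|\;\nabla_\theta z_\kappa\,\nabla_\theta z_\kappa^T\;\frac{p(x)}{|\nabla_xz_\kappa|}\,d\mathcal H^{d-1}(x).$$

Since $H_0=H=V$ is positive definite, $\operatorname{ind}$ always vanishes. Let $N_S^{\rm d}$ and $N_S^{\rm C}$ count the d-stationary and the Clarke stationary points in $U$. Theorem 4.1, Lemma 2.2(a), and (3.5) give the following.

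**COROLLARY 4.2.** *In the teacher case, assume* (A1) *and* (A2). *With probability tending to one, every d-stationary point in $U$ is a strict local minimizer. The pair $(N_S^{\rm d},N_S^{\rm C})$ converges in distribution to a pair $(N^{\rm d},N^{\rm C})$ with means* (1.3). *More generally,*

$$\mathbb E_\infty\sum_vt_+^{k_+}\,t_-^{k_-}=\det\big(I+(t_++t_-)H^{-1}M\big). \tag{4.7}$$

*In particular, the limiting number of stationary points lying on no kink has mean exactly one.*

## 5. Networks with many inputs.

Fix a *base teacher* of any depth that satisfies (A1) and (A2), is not an affine function of $x$, and has its first-layer biases among the trained parameters. Append $m$ independent standard normal inputs $x^\perp$. Their first-layer weights are trained, and the teacher gives these weights the value zero. For isotropic inputs, a rotation puts any teacher with more inputs than first-layer neurons in a form where it likewise ignores the surplus coordinates.

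Let $H_{\rm b},M_{\rm b},a^{\rm b}$ refer to the base teacher. Let $H_1,M_1,a^1$ be their blocks for the first-layer biases. Then

$$a=(a^{\rm b},\,a^1\otimes x^\perp),\qquad H=H_{\rm b}\oplus(H_1\otimes I_m),\qquad M=M_{\rm b}\oplus(M_1\otimes I_m).$$

Conditions (A1) and (A2) are inherited, and (1.3) becomes

$$\mathbb E_\infty N^{\rm d}=\det(I+H_{\rm b}^{-1}M_{\rm b})\,\det(I+H_1^{-1}M_1)^m. \tag{5.1}$$

On $\Sigma_\kappa$ we have $(W^1)^Ta^1=\nabla_xz_\kappa\ne0$, so $a^1\ne0$. Also $\nu(\beta\neq0)>0$, because the teacher is not affine. Therefore

$$D\triangleq m\,\operatorname{tr}(H_1^{-1}M_1)$$

equals $\varepsilon_0m$ times a positive constant that depends only on the base teacher.

**THEOREM 5.1.** *For each $\eta\in(0,1)$ there are $\bar\varepsilon,c>0$ such that, if $0<\varepsilon_0\le\bar\varepsilon$ and $m$ is sufficiently large,*

$$\lim_{S\to\infty}\mathbb P\Big(2^{(1-\eta)D}\le N_S^{\rm d}\le e^{(1+\eta)D}\ \text{ and }\ N_S^{\rm C}\ge3^{(1-\eta)D}\Big)\ge1-e^{-cD}.$$

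*For $\eta=1/50$, this event implies $N_S^{\rm d}/N_S^{\rm C}\le e^{-D/20}$.*

The reason behind the theorem is one-dimensional. A parabola with a concave kink near its vertex has two local minimizers and three stationary points. About $D$ such kinks are present, and their normals are nearly orthogonal. The proof must control their interaction.

*Proof.* By Corollary 4.2 we may work under $\mathbb P_\infty$. By (5.1), $\mathbb E_\infty N^{\rm d}\le Ce^D$, so the upper bound follows from Markov's inequality. Let $\mathcal E$ be the event that one of the two lower bounds fails. We estimate its probability in five steps.

*Step 1: The view from a local minimizer.* Put

$$\tau\triangleq\varepsilon_0m,\qquad \rho\triangleq|H_1^{-1/2}a^1|,\qquad j\triangleq\lambda\rho/\varepsilon_0,\qquad u\triangleq\frac{H^{-1/2}a}{\rho\sqrt m},\qquad \bar\nu\triangleq\rho\,\nu .$$

Both $\rho$ and $\beta$ take finitely many values. Thus $j=-\xi\beta\rho$ has Gaussian tails, and its distribution under $\bar\nu$ depends on neither $m$ nor $\varepsilon_0$. Also $D=\tau\int j_+\,d\bar\nu$.

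Replace $v$ by $\varepsilon_0\sqrt m\,H^{-1/2}v$ and divide the objective by $\varepsilon_0^2m$. Discard the kinks with $j=0$, and reverse the signs of some $u_i$. When all added marks $\lambda_i$ are positive, $F_{\lambda,A,\mu}$ then becomes

$$F(v)=\tfrac12|v|^2+\sum_{b_i>0}j_i\,(u_i^Tv-b_i)_++\sum_{b_i=0}j_i\big[(u_i^Tv)_+-\mu_iu_i^Tv\big]. \tag{5.2}$$

The kinks with $b_i>0$ form a Poisson process with intensity $2\tau\bar\nu\otimes db$, up to the signs of the $u_i$. Call the kinks with $b_i=0$ *pins*. Let $\mathbb P_*$ be the law under which the pins form an independent Poisson process with intensity $\tau j_+\bar\nu\otimes d\mu$, whose total mass is $D$.

By (3.2) the limiting function is coercive, so $N^{\rm d}\ge1$. Apply (3.4) with $\Upsilon=\mathbf 1_{k_-=0}\mathbf 1_{\mathcal E}/N^{\rm d}$. With $\Gamma$ the Gram determinant of the vectors $u_i$ of the pins, we obtain

$$\mathbb P_\infty(\mathcal E)=e^D\,\mathbb E_*\big[\Gamma\,\mathbf 1_{\mathcal E}/N^{\rm d}\big]. \tag{5.3}$$

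Hadamard's inequality gives $\mathbb E_*\Gamma^2\le\mathbb E_*\prod_{\rm pins}|u_i|^4\le e^{C\tau}$. By the Cauchy–Schwarz inequality, there is thus a constant $C_*$, depending only on the base teacher, such that any event of $\mathbb P_*$-probability at most $4e^{-C_*\tau}$ contributes at most $2e^{-\tau}$ to (5.3).

*Step 2: A good event.* We choose constants in the order $C_1,\gamma,C_2,\bar\varepsilon$. Here $C_1\ge1$, and $\gamma\in(0,1/4)$ will be fixed in Step 5. Set

$$\delta\triangleq\frac{\gamma^4}{80C_1},\qquad R^2\triangleq64C_1,\qquad \mathbb B\triangleq\{v\mid|v|^2\le R^2\tau\}.$$

A kink is called *core* if $j_i<0$ and $b_i\le|j_i|$. It is *inner* if $b_i\le(1+|j_i|)/\delta$, and *relevant* if its hyperplane meets $\mathbb B$. Consider the following conditions.

(G1) $\sum(1+j_i^2)\le C_1\tau$, where the sum is over the pins and the core kinks.

(G2) $\sum(1+b_i^2)\le C_2\tau$, where the sum is over the inner kinks.

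(G3) Every relevant kink has $|u_i|\le2$.

(G4) With $C_3\triangleq C_2+24R^2$, every set of kinks satisfying $\sum(1+b_i^2)\le C_3\tau$ has a Gram matrix $(u_i^Tu_k)$ within $\delta$ of the identity in spectral norm.

We show that each condition fails with probability at most $e^{-C_*\tau}$. The sums in (G1) and (G2) are compound Poisson with rate $O(\tau)$, and their terms have an exponential moment. So the claim holds for large $C_1$ and $C_2$.

For the other two conditions, write $u_i=m^{-1/2}(\bar a_i,\ \hat a_i\otimes x_i^\perp)$. Here $|\hat a_i|=1$, the vector $\bar a_i$ has fixed dimension and Gaussian tails, and $x_i^\perp$ is independent of both. The expected number of kinks violating (G3) is at most $C\tau^{3/2}e^{-cm}$.

Next take $k$ independent marks and a unit vector $t\in\mathbb R^k$. Given the $\hat a_i$, the vector $\sum t_i\hat a_i\otimes x_i^\perp$ consists of $m$ independent centered Gaussian blocks, each with covariance of trace one. By Bernstein's inequality, its squared norm divided by $m$ is within $\delta/4$ of one, except with probability $2e^{-c\delta^2m}$. Take a union bound over a $1/4$-net of the sphere, of size at most $9^k$. The $\bar a_i$ add at most $\sum|\bar a_i|^2/m$ in norm to the Gram matrix, and this exceeds $\delta/2$ with probability at most $C^ke^{-c\delta m}$. So the Gram matrix violates the bound in (G4) with probability at most $C^ke^{-c\delta^2m}$.

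Each set considered in (G4) has at most $C_3\tau$ elements. The expected number of these sets is at most

$$e^{C_3\tau}\,\mathbb E_*\prod_i\big(1+e^{-1-b_i^2}\big)\le e^{(C_3+C)\tau}.$$

Given the offsets, the marks are independent. Since $m=\tau/\varepsilon_0$, the claim for (G3) and (G4) follows when $\bar\varepsilon$ is small and $m$ is large. From now on we assume (G1)–(G4).

For $v\in\mathbb B$, let $X(v)$ be the set of relevant kinks that are not inner and satisfy $|u_i^Tv|\ge b_i/2$. We claim that $\sum_{X(v)}b_i^2\le8R^2\tau$. Each term lies between $1$ and $4R^2\tau$, by (G3). If the claim failed, some subset would therefore have a sum in $(8R^2\tau,12R^2\tau]$. Condition (G4) applies to this subset and bounds its sum by $4(1+\delta)|v|^2\le8R^2\tau$, a contradiction.

Consequently, (G4) applies to the set $\mathcal K(v)$ consisting of $X(v)$ and all inner kinks. The terms of (5.2) outside $\mathcal K(v)$ vanish at $v$.

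*Step 3: Prescribing the states of the concave kinks.* For a core kink, put $\varphi_i(t)\triangleq t^2/2-|j_i|(t-b_i)_+$. Let $T$ be the set of core kinks with

$$\gamma\le|j_i|\le1/\gamma,\qquad \gamma|j_i|\le b_i\le(1-\gamma)|j_i|.$$

Fix $\mathbf s\in\{-,0,+\}^T$. According as $\mathbf s_i$ is $-$, $0$, or $+$, let $Z_i$ be $(-\infty,b_i]$, $\{b_i\}$, or $[b_i,\infty)$. The minimizer $t_i^*$ of $\varphi_i$ on $Z_i$ is then $0$, $b_i$, or $|j_i|$. Direct evaluation gives

$$\varphi_i(t_i^*)-\min\varphi_i\le\tfrac12\max\{b_i^2,(|j_i|-b_i)^2\}\le\tfrac12(1-\gamma)^2j_i^2. \tag{5.4}$$

For the other core kinks, let $t_i^*\in\{0,|j_i|\}$ minimize $\varphi_i$ on $\mathbb R$. Put $E\triangleq\sum_{\rm core}\varphi_i(t_i^*)\le C_1\tau/2$. Let $\hat v$ minimize on $\mathbb B$ the lower semicontinuous function

$$F_{\mathbf s}(v)\triangleq F(v)+\sum_{i\in T}\tfrac12(1-\gamma)\,j_i^2\;\mathbf 1_{u_i^Tv\notin Z_i}.$$

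To bound the minimum from above, choose $v^*$ of least norm with $u_i^Tv^*=t_i^*$ for the core kinks and $u_i^Tv^*=0$ for the other inner kinks. By (G4) and (G1),

$$|v^*|^2\le(1-\delta)^{-1}\sum(t_i^*)^2\le2C_1\tau .$$

A kink that is not inner has $|j_i|\le\delta b_i$, so its term in (5.2) is at most $\delta(u_i^Tv^*)^2$. Applying (G4) to $\mathcal K(v^*)$, we get

$$F_{\mathbf s}(\hat v)\le F_{\mathbf s}(v^*)\le E+4\delta C_1\tau. \tag{5.5}$$

Now put $t_i\triangleq u_i^T\hat v$. A noncore term of (5.2) is at least $-t_i^2/4$, and a core term is at least $-t_i^2/4-j_i^2$. Moreover, $\sum_{\mathcal K(\hat v)}t_i^2\le(1+\delta)|\hat v|^2$. Hence

$$F(\hat v)\ge\tfrac18|\hat v|^2-C_1\tau\qquad\text{and}\qquad F(\hat v)\ge\sum_{\rm core}\varphi_i(t_i)-\tfrac\delta2|\hat v|^2 .$$

The first inequality and (5.5) give $|\hat v|^2\le32C_1\tau=R^2\tau/2$.

By (5.4), each $i\in T$ with $t_i\notin Z_i$ contributes, together with its penalty, at least $\varphi_i(t_i^*)+\gamma^3/4$. Every other core kink contributes at least $\varphi_i(t_i^*)$. The second inequality and (5.5) therefore give

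$$\#\{i\in T\mid t_i\notin Z_i\}\le\frac4{\gamma^3}\cdot20\,\delta C_1\tau=\gamma\tau. \tag{5.6}$$

*Step 4: The point $\hat v$ is stationary for $F$.* For $i\in\mathcal K(\hat v)$, condition (G4) provides a vector $d_i$ with $|d_i|^2\le(1-\delta)^{-1}$, with $u_i^Td_i=1$, and with $u_k^Td_i=0$ for all other $k\in\mathcal K(\hat v)$.

Let $\mathcal A\subseteq\mathcal K(\hat v)$ be the set of kinks through $\hat v$. In directions orthogonal to their normals, the penalty is locally constant and $F$ is smooth, so the derivative of $F$ vanishes. Thus there are real numbers $\hat\mu_i$ such that

$$F(\hat v+v)-F(\hat v)=\tfrac12|v|^2+\sum_{i\in\mathcal A}j_i\big[(u_i^Tv)_+-\hat\mu_iu_i^Tv\big] \tag{5.7}$$

as long as no further hyperplane is reached.

This proviso holds for $v=\pm h\,d_i$ with $i\in\mathcal A$ and $0\le h\le(1-\delta)/\gamma$. Indeed, then $|v|\le1/\gamma$, so $\hat v+v\in\mathbb B$ for large $\tau$. The other kinks in $\mathcal K(\hat v)$ are unaffected. A relevant kink outside $\mathcal K(\hat v)$ satisfies $b_k-u_k^T\hat v\ge1/(2\delta)>2/\gamma\ge|u_k^Tv|$. Along such a step, only the $i$th penalty term can change.

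If $i\in\mathcal A\setminus T$, small steps give $j_i\hat\mu_i\ge0$ and $j_i(1-\hat\mu_i)\ge0$. Hence $j_i>0$ and $\hat\mu_i\in[0,1]$.

If $i\in\mathcal A\cap T$ and $\hat\mu_i\notin(0,1)$, then $F$ has slope at most $-|j_i|$ along one of $\pm d_i$. The step $h=(1-\delta)|j_i|$ then lowers $F$ by at least $(1-\delta)j_i^2/2$. This exceeds the $i$th penalty, a contradiction. Hence $\hat\mu_i\in(0,1)$, and $F$ decreases along both $\pm d_i$. This forces $\mathbf s_i=0$, because otherwise one of these two moves incurs no penalty.

By (5.7), $\hat v$ is stationary. It is d-stationary if $\mathbf s$ has no zero entry. Moreover, by (5.6), the sign of $u_i^T\hat v-b_i$ equals $\mathbf s_i$ for all but at most $\gamma\tau$ indices $i\in T$.

*Step 5: Counting.* Write $o_\gamma$ for quantities that tend to zero with $\gamma$, uniformly in $m$ and $\varepsilon_0$. By (G1), $|T|\le C_1\tau$. So the number of words $\mathbf s$ that can lead to one and the same point is at most

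$$\sum_{k\le\gamma\tau}\binom{|T|}k2^k\le\gamma^{-\gamma\tau}(1+2\gamma)^{|T|}\le e^{o_\gamma\tau}.$$

It follows that

$$N^{\rm d}\ge2^{|T|}e^{-o_\gamma\tau},\qquad N^{\rm C}\ge3^{|T|}e^{-o_\gamma\tau}.$$

For small $\gamma$, the event $\mathcal E$ thus implies $|T|\le(1-\eta/2)D$. Also $\Gamma\le(1+\delta)^{C_1\tau}=e^{o_\gamma\tau}$.

Under $\mathbb P_*$, the variable $|T|$ is Poisson with mean $2D_\gamma$, where $D_\gamma=(1-o_\gamma)D\le D$. Hence the good event contributes to (5.3) at most

$$\begin{aligned}e^{D+o_\gamma\tau}\,\mathbb E_*\big[2^{-|T|};\ |T|\le(1-\eta/2)D\big]&=e^{D-D_\gamma+o_\gamma\tau}\,\mathbb P\big(\operatorname{Poisson}(D_\gamma)\le(1-\eta/2)D\big)\\&\le e^{o_\gamma\tau-\eta^2D/32},\end{aligned}$$

by Chernoff's bound. Fix $\gamma$ so small that the last exponent is at most $-\eta^2D/64$. Adding the contribution $2e^{-\tau}$ of the bad event completes the proof. $\square$

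## 6. An example and discussion.

Consider a single ReLU neuron $\psi(\theta;x)=(\theta^Tx)_+$, with $x\sim\mathcal N(0,I_d)$ and a teacher of unit norm. Here $H=I/2$ and $M=\frac{\varepsilon_0}{2\pi}(I-\theta^*\theta^{*T})$. Corollary 4.2 gives

$$\mathbb E_\infty N^{\rm d}=\Big(1+\frac{\varepsilon_0}\pi\Big)^{d-1},\qquad \mathbb E_\infty N^{\rm C}=\Big(1+\frac{2\varepsilon_0}\pi\Big)^{d-1}.$$

For $d=1000$ and $\varepsilon_0=0.1$, these numbers are about $4\times10^{13}$ and $6\times10^{26}$. The population risk has a single critical point in the same neighborhood.

Formula (4.7) also measures the enumeration in the MM method of [5]. At a point on $k$ kinks, that method examines at least $2^k$ index tuples. The mean of $\sum2^{k_+}$ over the d-stationary points is $\det(I+2H^{-1}M)$. In the setting of section 5, this exceeds the mean number of such points by a factor exponential in $m$. On the other hand, by Theorem 4.1(a) and Lemma 2.2(a), a stationary point in $U$ can with high probability be tested for d-stationarity by inspecting the signs of the active $\lambda_i$.

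The three questions of the introduction thus have the following answers near a regular teacher. The numbers of solutions are governed by (1.3). The distinction between the two notions survives as $S\to\infty$, and under the hypotheses of Theorem 5.1 almost all Clarke stationary points fail to be d-stationary. Yet all these points lie within $O_P(S^{-1})$ of each other, so moving from any of them to the best one lowers the training loss by only $O_P(S^{-2})$. This agrees with the trend reported in [5], although the sample sizes in that comparison are too small for a limit theorem to apply. Two problems remain open: the exact typical growth rate of $N^{\rm d}$, and the regime in which $S$ is proportional to $n$.
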